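# A telescoping proof of the Lyapunov inequalities for nabla fractional differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Chen, Liu and Wang established five inequalities for the Caputo nabla difference of order $0<\alpha<1$ of power and quadratic Lyapunov functions, together with their Riemann–Liouville and Grünwald–Letnikov versions. This paper gives one short proof of all fifteen. The ratios of consecutive Caputo weights are treated as free variables in $[0,1]$. Each inequality is affine in each ratio, so only the values $0$ and $1$ need checking. At these values the fractional difference telescopes, leaving Young's inequality or a square. As in the original proof, $x^{2m/n}$ is read as $|x|^{2m/n}$ with $2m\ge n$, and the matrix of the quadratic form is symmetric.

**Keywords:** Nabla fractional difference; Lyapunov function; Multi-affine function; Young inequality

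## 1. Introduction

Fractional order models describe systems whose evolution depends on their whole past. This memory complicates the direct method of Lyapunov, because no ordinary chain rule links the Lyapunov function to the system equation. The usual substitute is an inequality.

In continuous time, the quadratic inequality appears in [1, 2]. Discrete versions followed for the Caputo definition [3] and the Riemann–Liouville definition [4]. Wei, Chen, Liu and Wang [5] then obtained five inequalities for each of the Caputo, Riemann–Liouville and Grünwald–Letnikov nabla differences. Their proof constructs auxiliary nonnegative sequences, sums by parts, and determines the signs of the resulting Gamma quotients. The three definitions and the initial instant are treated separately.

Convexity gives shorter arguments. Wei, Zhao, Cao and Cao [6, Theorems 3.6 and 3.7] cover general convex functions with a single auxiliary sequence, again by summation by parts. The shortest earlier argument known to the present author is that of Li and Liu [7, Theorem 3.1(1)], written for another discretization of the Caputo derivative; see also [8, Proposition 2.2]. It rewrites the operator as $\sum_j c_j[f(k)-f(k-j)]$, uses $c_j\ge0$, and applies the tangent line inequality to each term. Caffarelli and Sire [9] use the same mechanism for nonlocal operators in space.

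These discrete proofs all pass through a second set of coefficients, whose signs must be established. The proof below works directly on the sum that defines the Caputo difference. The inequalities belong to [5], and the contribution here is the proof.

- i) The memory is removed by checking affine inequalities at their endpoints. No summation by parts, second kernel, boundary term or auxiliary sequence occurs in the Caputo proof.
- ii) The four scalar inequalities follow from one use of Young's inequality, without differentiation, change of variable or iteration.
- iii) The other two definitions are the case of zero initial value, and the initial instant needs no separate argument.

Section 2 fixes the notation and Section 3 contains the proofs. Section 4 gives three examples computed by hand, and Section 5 concludes.

## 2. Preliminaries

The operators are those of [5]. For $a\in\mathbb R$, let $\mathbb N_a=\{a,a+1,\dots\}$ and $\nabla f(k)=f(k)-f(k-1)$. Empty sums are $0$, empty products are $1$, and operators act on vectors componentwise.

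**Definition 1.** For $\beta\in\mathbb R$, the Grünwald–Letnikov difference/sum of $f:\mathbb N_a\to\mathbb R$ is

$$
{}_a^{\rm G}\nabla_k^\beta f(k)=\sum_{j=0}^{k-a}(-1)^j\binom{\beta}{j}f(k-j),\qquad \binom\beta j=\frac{\beta(\beta-1)\cdots(\beta-j+1)}{j!}. \tag{1}
$$

**Definition 2.** For $0<\alpha<1$ and $k\in\mathbb N_a$, the Caputo and Riemann–Liouville differences are

$$
{}_a^{\rm C}\nabla_k^\alpha f(k)={}_a^{\rm G}\nabla_k^{\alpha-1}\nabla f(k),\qquad
{}_a^{\rm R}\nabla_k^\alpha f(k)=\nabla\,{}_a^{\rm G}\nabla_k^{\alpha-1}f(k), \tag{2}
$$

where $f$ is given on $\mathbb N_{a-1}$ and on $\mathbb N_a$, respectively.

By (1), the weights in (2) are

$$
w_j=(-1)^j\binom{\alpha-1}{j}=\Big(1-\frac\alpha1\Big)\Big(1-\frac\alpha2\Big)\cdots\Big(1-\frac\alpha j\Big). \tag{3}
$$

For real $t$ and $2m\ge n$, the two fractional powers used below mean

$$
t^{\frac{2m}n}=|t|^{\frac{2m}n},\qquad t^{\frac{2m}n-1}=\pm|t|^{\frac{2m}n-1}, \tag{4}
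$$

with the minus sign exactly when $t<0$, and with $0^0=1$. These are the ordinary real powers when $t\ge0$, and also when $2m/n$ has an even numerator in lowest terms, in particular for odd $n$. The first identity is used in [5, (33) and (41)]. Example 2 shows that it cannot be dropped.

The only estimate needed for the powers is Young's inequality.

**Lemma 1.** *If $s,t\ge0$ and $0<q\le p$, then*

$$
s^{p-q}t^q\le\Big(1-\frac qp\Big)s^p+\frac qp\,t^p .
$$

*Proof.* This is clear if $q=p$ or $st=0$. Otherwise it is the concavity of the logarithm between $s^p$ and $t^p$. ∎

## 3. Main Results

Theorems 1–3 below are Theorems 1–3 of [5], with the conventions made explicit.

### 3.1. Lyapunov inequalities

**Theorem 1.** *Let $0<\alpha<1$, $a\in\mathbb R$, and let $m,n,\kappa$ be positive integers with $2m\ge n$. Let $x:\mathbb N_{a-1}\to\mathbb R$ and $y:\mathbb N_{a-1}\to\mathbb R^\kappa$, and let $P\in\mathbb R^{\kappa\times\kappa}$ be symmetric positive definite. With fractional powers as in (4), every $k\in\mathbb N_a$ satisfies*

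$$
{}_a^{\rm C}\nabla_k^\alpha x^{2m}(k)\le 2x^m(k)\,{}_a^{\rm C}\nabla_k^\alpha x^m(k), \tag{5}
$$

$$
{}_a^{\rm C}\nabla_k^\alpha x^{\frac{2m}n}(k)\le \tfrac{2m}{2m-n}\,x(k)\,{}_a^{\rm C}\nabla_k^\alpha x^{\frac{2m}n-1}(k), \tag{6}
$$

$$
{}_a^{\rm C}\nabla_k^\alpha x^{\frac{2m}n}(k)\le \tfrac{2m}{n}\,x^{\frac{2m}n-1}(k)\,{}_a^{\rm C}\nabla_k^\alpha x(k), \tag{7}
$$

$$
{}_a^{\rm C}\nabla_k^\alpha x^{2^m}(k)\le 2^m x^{2^m-1}(k)\,{}_a^{\rm C}\nabla_k^\alpha x(k), \tag{8}
$$

$$
{}_a^{\rm C}\nabla_k^\alpha \big[y^{\rm T}(k)Py(k)\big]\le 2y^{\rm T}(k)P\,{}_a^{\rm C}\nabla_k^\alpha y(k). \tag{9}
$$

*In (6), $2m>n$ is understood, so that the coefficient is defined.*

*Proof.* Fix $k$. By (2) and (3), the Caputo difference of $f$ at $k$ is

$$
Df=\sum_{j=0}^{k-a}r_1r_2\cdots r_j\,\nabla f(k-j) \tag{10}
$$

with $r_i=1-\alpha/i$. We prove (5)–(9) for $D$ with arbitrary $r_i\in[0,1]$.

Both sides of each inequality are affine in each $r_i$ separately, and an affine inequality that holds at $0$ and $1$ holds on $[0,1]$. Taking the variables one at a time, we may assume that every $r_i$ is $0$ or $1$. The weights in (10) are then a nonempty run of ones, followed by zeros if anything. So the sum telescopes:

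$$
Df=f(k)-f(l),
$$

where $l\in\{a-1,\dots,k-1\}$ does not depend on $f$.

i) Inequalities (5)–(8) read $Dx^p\le\frac pq\,x^{p-q}(k)\,Dx^q$ with, respectively,

$$
(p,q)=(2m,\,m),\quad \big(\tfrac{2m}n,\,\tfrac{2m}n-1\big),\quad \big(\tfrac{2m}n,\,1\big),\quad (2^m,\,1).
$$

In each case $x^p=x^{p-q}x^q=|x|^p$. Hence the claim rearranges to

$$
x^{p-q}(k)\,x^q(l)\le\Big(1-\frac qp\Big)|x(k)|^p+\frac qp\,|x(l)|^p ,
$$

which follows from Lemma 1 with $s=|x(k)|$ and $t=|x(l)|$.

ii) Inequality (9) rearranges to $[y(k)-y(l)]^{\rm T}P\,[y(k)-y(l)]\ge0$. ∎

**Remark 1.** That a multi-affine function on a cube takes its extreme values at vertices is classical, and is a standard tool in robust control [10]. The product (3) is also well known. It is the probability that the first $j$ of a sequence of independent trials fail, when trial $i$ succeeds with probability $\alpha/i$. The time of the first success has the Sibuya distribution [11, 12], whose link with the Grünwald–Letnikov coefficients is recalled in [13].

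Averaging over the vertices with these probabilities would recover a representation $\sum_jc_j[f(k)-f(k-j)]$ of the kind used in [7, 8]. The two approaches therefore rest on the same positivity. The saving is that the $c_j$ are never computed or examined.

The Riemann–Liouville case follows from the familiar fact that the two differences agree when the initial value vanishes.

**Theorem 2.** *Under the assumptions of Theorem 1, with $x$ and $y$ given only on $\mathbb N_a$, inequalities (5)–(9) hold for ${}_a^{\rm R}\nabla_k^\alpha$.*

*Proof.* By (2),

$$
{}_a^{\rm R}\nabla_k^\alpha f(k)=\sum_{j=0}^{k-a}w_jf(k-j)-\sum_{j=0}^{k-a-1}w_jf(k-j-1). \tag{11}
$$

This is the Caputo difference of $f$ extended by $f(a-1)=0$. Set $x(a-1)=0$ and $y(a-1)=0$. Every sequence that is differenced in (5)–(9) then vanishes at $a-1$, so Theorem 1 gives the result. ∎

**Remark 2.** At $k=a$, formula (11) gives $f(a)$, whereas [5, (10)] assigns the value $0$. With that convention, the inequalities at $k=a$ read $0\le0$. Theorem 2 thus holds either way.

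The third definition gives the same operator as the second.

**Theorem 3.** *Under the assumptions of Theorem 2, inequalities (5)–(9) hold for ${}_a^{\rm G}\nabla_k^\alpha$.*

*Proof.* In (11), the coefficient of $f(k)$ is $1$. For $1\le j\le k-a$, the coefficient of $f(k-j)$ is $w_j-w_{j-1}=(-1)^j\binom\alpha j$, by Pascal's rule. Hence (11) is (1) with $\beta=\alpha$, and Theorem 2 applies. ∎

### 3.2. Natural extension

The same proof gives the known convex inequality, which is the untempered case of [6, Theorem 3.7]. Let $W:\mathbb R^\kappa\to\mathbb R$ be convex, and let $\zeta$ be a subgradient of $W$ at $y(k)$. Then

$$
{}_a^{\rm C}\nabla_k^\alpha W(y(k))\le\zeta^{\rm T}\,{}_a^{\rm C}\nabla_k^\alpha y(k).
$$

Indeed, at a vertex this says $W(y(k))-W(y(l))\le\zeta^{\rm T}[y(k)-y(l)]$, which holds by the definition of a subgradient. If $W(0)=0$, extension by zero transfers it to the other two differences.

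The variants asserted in [5, Section 3.2] also follow for orders in $(0,1)$, because each inequality concerns one instant $k$.

- **Shifted initial instant.** Ending the sum (1) at $j=k-a-1$ amounts to replacing $a$ by $a+1$.
- **Fixed memory.** If the sum ends at $j=K$, the Caputo and Grünwald–Letnikov differences at $k$ are those with $a=k-K$. The Riemann–Liouville difference then equals the Caputo difference, since $\nabla$ commutes with a convolution of fixed length.
- **Time-varying order.** The Caputo and Grünwald–Letnikov differences at $k$ are those of constant order $\alpha(k)$.

The Riemann–Liouville difference of time-varying order is left unresolved in [5]. Example 3 shows that the quadratic inequality can fail for it.

## 4. Numerical Examples

The first example illustrates the proof, and the other two show the limits of the statements. All values are exact.

**Example 1.** Take $a=0$, $k=2$ and $\big(x(-1),x(0),x(1),x(2)\big)=(2,-2,3,1)$. Then (10) gives

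$$
2x(2)\,Dx-Dx^2=4+5r_1-8r_1r_2 .
$$

The values at the vertices of the unit square are $4$, $9$ and $1$, which are the squares $[x(2)-x(l)]^2$ for $l=1,0,-1$. The expression is therefore positive for every $\alpha\in(0,1)$. For $\alpha=\frac12$ one has $(r_1,r_2)=(\frac12,\frac34)$, and the value is $\frac72$.

**Example 2.** Suppose that $2m/n$ is a quotient of two odd integers, as for $m=3$, $n=2$. This is the only case in which ordinary real powers exist and differ from (4). If ordinary powers are used and $2m/n=1$, then (7) is an identity and (6) is undefined. If $2m/n>1$, take $k=a$, $x(a-1)=-1$ and $x(a)=0$. Both (6) and (7) would then read $1\le0$. So the convention (4) is necessary, and no valid case of the original statement is lost.

**Example 3.** Following [5, (84)], define the Riemann–Liouville difference of time-varying order as $F(k)-F(k-1)$, where $F(k)={}_a^{\rm G}\nabla_k^{\alpha(k)-1}f(k)$. Take $a=0$, $\alpha(1)=\frac34$, $\alpha(2)=\frac12$ and $\big(x(0),x(1),x(2)\big)=(1,0,0)$. For $f=x^2$, formula (3) gives $F(2)=\frac38$ and $F(1)=\frac14$. The analogue of (5) with $m=1$ and $k=2$ would read $\frac18\le0$, which is false.

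## 5. Conclusions

For $0<\alpha<1$, the Caputo weights are products of numbers in $[0,1]$, and this is the only property of them that Theorem 1 requires. Sending each factor to $0$ or $1$ turns the fractional difference into a single increment, for which the five inequalities of [5] are elementary. A zero initial value then gives the Riemann–Liouville and Grünwald–Letnikov versions.

## References

Equation and section numbers of [5] refer to its arXiv version.

[1] A. A. Alikhanov, Boundary value problems for the diffusion equation of the variable order in differential and difference settings, *Appl. Math. Comput.* 219 (2012) 3938–3946.

[2] N. Aguila-Camacho, M. A. Duarte-Mermoud, J. A. Gallegos, Lyapunov functions for fractional order systems, *Commun. Nonlinear Sci. Numer. Simul.* 19 (2014) 2951–2957.

[3] D. Baleanu, G.-C. Wu, Y.-R. Bai, F.-L. Chen, Stability analysis of Caputo-like discrete fractional systems, *Commun. Nonlinear Sci. Numer. Simul.* 48 (2017) 520–530.

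[4] G.-C. Wu, D. Baleanu, W.-H. Luo, Lyapunov functions for Riemann–Liouville-like fractional difference equations, *Appl. Math. Comput.* 314 (2017) 228–236.

[5] Y. Wei, Y. Chen, T. Liu, Y. Wang, Lyapunov functions for nabla discrete fractional order systems, *ISA Trans.* 88 (2019) 82–90; arXiv:1812.11368.

[6] Y. Wei, L. Zhao, K. Cao, J. Cao, Some useful inequalities for nabla tempered fractional calculus, arXiv:2212.04104 (2022).

[7] L. Li, J.-G. Liu, A discretization of Caputo derivatives with application to time fractional SDEs and gradient flows, arXiv:1901.03159 (2019).

[8] M. Bonforte, M. P. Gualdani, P. Ibarrondo, Time-fractional porous medium type equations: sharp time decay and regularization, arXiv:2401.03234 (2024).

[9] L. A. Caffarelli, Y. Sire, On some pointwise inequalities involving nonlocal operators, arXiv:1604.05665 (2016).

[10] B. R. Barmish, *New Tools for Robustness of Linear Systems*, Macmillan, New York, 1994.

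[11] M. Sibuya, Generalized hypergeometric, digamma and trigamma distributions, *Ann. Inst. Statist. Math.* 31 (1979) 373–390.

[12] M. Aldridge, Discrete broadly stable distributions, arXiv:2509.12070 (2025).

[13] P. Kern, S. Lage, On self-similar Bernstein functions and corresponding generalized fractional derivatives, arXiv:2106.07265 (2021).
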